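# How Many Broadcasts Does Optimal Voltage Control Need? Upper and Lower Bounds for Every Linearized Radial Feeder

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event triggering reduces the communication used in voltage control, but it has not been known how far the reduction can go. We answer this for every radial feeder, assuming linearized power flow and constant loads. The answer is given by the *pilot number* $K(\epsilon)$: the least number of buses whose voltages must be held fixed so that the inverters cannot move any other voltage by more than $\epsilon$. It is bounded in terms of total reactance, total capacity and $\epsilon$, however many buses there are.

For private convex costs and private limits, we give an event-triggered algorithm that reaches voltage tolerance $\epsilon$ and normalized cost gap $\eta$ with $\mathcal O(K\log(2K/\eta))$ short broadcasts, where $K=K(\epsilon/4)$. It uses accurate voltage readings. Conversely, every protocol whose set points are driven by broadcasts needs $\Omega(K(96\epsilon))$ of them, whatever their length. Protocols that finish on remotely tuned droop curves of bounded slope need $K(96\epsilon)/6-2$ bits. The broadcast bounds match up to one logarithm and a constant factor in the tolerance.

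## 1 INTRODUCTION

Inverters can regulate the voltages of a distribution network by injecting reactive power. A large class of purely local controllers can fail at this task even when a feasible operating point exists [3], which has led to many algorithms that communicate. Magnússon, Fischione and Li [1] asked which communication protocols suit the task best. They proposed dual algorithms in which a bus broadcasts only when a local event occurs. For linearized power flow they proved convergence rates up to $\mathcal O(1/t)$, and showed that, with a zero trigger threshold, buses with slack constraints eventually fall silent. Their simulations show large savings, but they give no lower bound on communication.

Other work limits the size or rate of messages [4, 5], or studies how performance depends on the communication graph [6]. The explicit bound in [4] grows polynomially with the number of buses and as $1/\epsilon^2$ with the accuracy. In general convex optimization, Dong et al. [7] and Ghadiri et al. [8] minimize a sum of low-dimensional functions with a nearly linear number of queries. If each inverter is a summand, these bounds are still at least linear in the number of inverters. We know of no previous result that determines how much communication a given feeder requires.

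This paper does so for the linearized model, up to a logarithm and a constant factor in the tolerance. Our algorithm needs a number of broadcasts nearly linear in the pilot number of the feeder. On a densely populated feeder almost no inverter ever transmits, although each has private data that affects the optimum. We prove the matching lower bound on each individual feeder, for a class of protocols that contains ours and both algorithms of [1]. We also show that event triggering is essential: with private voltage limits, deterministic protocols of this class that only poll can need a linear number of messages.

The main difficulty is to avoid a quadratic bound. With $k$ zones, a cutting-plane method takes about $k$ iterations and consults all $k$ zones in each. The methods of [7, 8] avoid this by using separation oracles for epigraphs. Here that would require the total cost of a zone, which no bus can measure. We instead give a cutting-plane method that consults one zone per iteration and uses no cost values.

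Several ingredients are borrowed. Our cuts are the affine functions in Fitzpatrick's representation of monotone operators [12], and the final averaging is an accuracy certificate in the sense of [13]. Pilot buses are classical in secondary voltage control [9], and are related to Kron reduction [10] and measurement selection [11]. Tree partitions similar to ours appear in entropy estimates for summation operators [19]. The lower bounds use the hypercube method familiar from minimax statistics.

### 1.1 Notation

Inequalities and absolute values of vectors are componentwise. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1_D$ is the indicator vector of a set $D$. For a set of buses $D$, we write $\partial D$ for the buses outside $D$ that are adjacent to it. The lowest common ancestor of $i$ and $j$ is $i\wedge j$. All constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

## 2 SYSTEM MODEL AND PROBLEM FORMULATION

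### 2.1 System Model

The network is a tree with root $0$ and other buses $\mathcal N=\{1,\dots,n\}$. The line from bus $i$ to its parent has reactance $x_i>0$. In the linearized branch flow model [2], the squared voltage magnitudes are

$$v(q)=Xq+d,\qquad X_{ij}=2\sum_{h\in\mathcal P_i\cap\mathcal P_j}x_h, \tag{1}$$

where $\mathcal P_i\subseteq\mathcal N$ is the path from the root to $i$. The vector $q$ holds the controlled reactive injections. The vector $d$ collects the root voltage $v_0$ and the effect of all loads. It is constant, arbitrary and unknown. We set $X_{0i}=X_{i0}=X_{00}=0$. The matrix $L=X^{-1}$ is the Laplacian with line weights $1/(2x_i)$, grounded at the root.

The tree, the reactances and ratings $w_i\ge0$ are public. The injection range of bus $i$ has length at most $w_i$, so $w_i=0$ describes a bus without an inverter. Every bus can measure its own voltage. Put

$$V=\|Xw\|_\infty,\qquad W=\sum_i w_i,\qquad \ell=2\sum_i x_i .$$

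Thus $V$ is the largest voltage change that the ratings allow.

### 2.2 Optimal Voltage Control

We consider the problem

$$\text{minimize } C(q)=\sum_{i\in\mathcal N}C_i(q_i)\quad\text{subject to}\quad \underline v\le v(q)\le\bar v,\quad \underline q\le q\le\bar q. \tag{2}$$

The cost $C_i$ and the four limits of bus $i$ are known only to that bus. Each $C_i$ is convex and continuous. Costs are measured in units of a known bound on their total range, so that $\sum_i(\max C_i-\min C_i)\le1$. We assume that (2) is feasible, and let $q^*$ be a solution. Neither strict feasibility nor strong convexity is assumed.

Throughout, $0<\eta\le\epsilon/V\le1$. An *$(\epsilon,\eta)$-solution* is a vector $q\in[\underline q,\bar q]$ with

$$\underline v-\epsilon\mathbf 1\le v(q)\le\bar v+\epsilon\mathbf 1,\qquad C(q)\le C(q^*)+\eta .$$

### 2.3 Event-Triggered Protocols

Time is slotted. In each slot every bus chooses an injection within its limits, measures its voltage, and either broadcasts or stays silent. Whether and what it broadcasts may depend on everything it knows. A system operator, who has no private data, may also broadcast. Silence is free.

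The *transcript* records all messages with their senders and times, and determines when the protocol stops. The output is the final injection. Protocols may use a random seed. We distinguish three properties.

- A protocol is **broadcast-driven** if, in every slot, $q_i$ is a function of $C_i$, $\underline q_i$, $\bar q_i$, the transcript so far and the seed. Both algorithms of [1] are of this kind.
- A protocol is **droop-terminated with width $\Delta$** if its final state satisfies $q_i=\psi_i(v_i;\omega)$ for all $i$. Here $\omega$ is the string of all bits broadcast, and $\psi_i(\cdot\,;\omega)$ is $(w_i/\Delta)$-Lipschitz. The function $\psi_i$ may depend on the cost and limits of bus $i$ and on the seed. Earlier injections are unrestricted. This models remotely tuned volt/var curves, as in [15].
- A protocol is **polled** if the senders in each slot are determined by the transcript so far. This includes periodic schedules and adaptive polling by the operator.

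**REMARK 1.** A lower bound needs some restriction on the injections. Otherwise buses with exact meters can encode messages in small changes of $q$, and the feeder becomes an uncounted channel. This is the signaling effect known from [16].

### 2.4 The Pilot Number

For $D\subseteq\mathcal N$ let

$$G^D=(L_{DD})^{-1},\qquad \tau(D)=\|G^Dw_D\|_\infty,\qquad\tau(\emptyset)=0 .$$

The number $\tau(D)$ is the largest voltage change that the inverters in $D$ can cause when all voltages outside $D$ are held fixed. The *pilot number* is

$$K(\epsilon)=\min\{|P|:\ P\subseteq\mathcal N,\ \tau(\mathcal N\setminus P)\le\epsilon\}. \tag{3}$$

It depends only on public data. Lemma 2 shows that one pass over the tree computes it, and that

$$K(\epsilon)\le\min\big\{n,\ \sqrt{\ell W/\epsilon}\big\}. \tag{4}$$

## 3 ALGORITHM: VOLTAGE CONTROL WITH PILOT BUSES AND ALARMS

Section 3.1 divides the feeder into zones that each meet the rest of the network at no more than two buses. Section 3.2 gives the algorithm.

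### 3.1 Zones

Given $P\subseteq\mathcal N$, let $S$ be the closure of $P\cup\{0\}$ under lowest common ancestors. Then $k:=|S|\le2|P|+1$. For $s\in S\setminus\{0\}$ let $p(s)$ be the nearest proper ancestor of $s$ in $S$, and put $p(0)=0$.

Each component of $\mathcal N\setminus S$ has one upper neighbor in $S$. It has at most one lower neighbor, since two would have their lowest common ancestor inside the component. Assign the component to its lower neighbor if there is one, and otherwise to its upper neighbor. A component assigned to $s$ then has its boundary in $\{p(s),s\}$.

The *zone* $Z_s$ consists of the components assigned to $s$, together with $s$ itself if $s\ne0$. The zones partition $\mathcal N$. For a reference injection $q^0\in[\underline q,\bar q]$ define

$$y_s(q)=\sum_{i\in Z_s}\begin{bmatrix}X_{p(s)i}\\X_{si}\end{bmatrix}(q_i-q_i^0),\qquad z_s(q)=\sum_{i\in\mathcal N}\begin{bmatrix}X_{p(s)i}\\X_{si}\end{bmatrix}(q_i-q_i^0).$$

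So $z_s$ is the voltage change at the two terminals of the zone, and $y_s$ is the part caused by the zone itself. Stack these into $y(q),z(q)\in[-V,V]^{2k}$. The following is proved in Appendix A.

**LEMMA 1.** *There are a matrix $E\in[0,1]^{2k\times2k}$ and probability vectors $\theta_i\in\mathbb R^2$, depending only on the network and $P$, such that for all $q\in[\underline q,\bar q]$:*

*a) $z(q)=Ey(q)$;*

*b) $|v_i(q)-v_i(q^0)-\langle\theta_i,z_s(q)\rangle|\le\tau(\mathcal N\setminus P)$ for all $s\in S$ and $i\in Z_s$.*

### 3.2 The Algorithm

Choose the voltage unit so that $V=1$. Put $\epsilon_0=\epsilon/4$, and form the zones from a set $P$ attaining $K(\epsilon_0)$. This set is nonempty because $\tau(\mathcal N)=V>\epsilon_0$. The parameters are

$$R=\frac4{\epsilon_0},\quad \Lambda=\frac{64k}{\epsilon_0^2},\quad \gamma=\frac{\eta\epsilon_0}{32k^2},\quad M=2\Lambda,\quad m=2k,\quad \delta=\frac\eta2,\quad \rho=\frac{\delta}{8mM},\quad \kappa=\frac{\delta}{72mM^2}.$$

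The operator searches the box

$$U=\{u=(y,\nu)\in\mathbb R^{2k}\times\mathbb R^{2k}:\ \|y\|_\infty\le1,\ \|\nu\|_\infty\le R\},$$

where $\nu$ plays the role of a multiplier for the equation $z=Ey$. Each zone $s$ gives two *blocks*, and each block $a$ has two linear maps into $\mathbb R^2$:

| Block $a$ | $A_au$ | $B_au$ |
|---|---|---|
| price block of zone $s$ | $(E^T\nu)_s$ | $y_s$ |
| alarm block of zone $s$ | $(Ey)_s$ | $-\nu_s$ |

There are $m$ blocks, and they satisfy

$$\sum_a\langle A_au,B_au\rangle=0\quad\text{for all }u. \tag{5}$$

We add one variable $\xi_a$ per block, as a stand-in for the product $\langle A_au,B_au\rangle$:

$$Q=U\times\Big\{\xi\in\mathbb R^m:\ \sum_a\xi_a=0,\ \|\xi\|_\infty\le6M^2\Big\}.$$

This polytope has dimension $r=6k-1$. Volumes are taken in its affine hull.

**PILOT-ETVC Algorithm**

**STEP 1 Initialization:** Each bus injects a minimizer $q_i^0$ of $C_i$ on $[\underline q_i,\bar q_i]$ and stores $v_i^0=v_i(q^0)$. The operator queries every block once with $\zeta_t=0$, and these queries are answered as in Steps 3 and 4. It sets $Q'=Q$.

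**STEP 2 Choice of Query:** Let $c_t=(u^t,\xi^t)$ be the centroid of $Q'$. The operator picks a block $a=a_t$ with

$$\xi^t_a\le\langle A_au^t,B_au^t\rangle. \tag{6}$$

One exists, because both sides sum to zero over $a$. It rounds the coordinates of $A_au^t$ toward zero to multiples of $\rho/2$, calls the result $\zeta_t$, and broadcasts $(a_t,\zeta_t)$.

**STEP 3 Local Control and Measurement:** If $a_t$ is the price block of zone $s$, each bus $i\in Z_s$ injects

$$q_i^t\in\operatorname*{argmin}_{q_i\in[\underline q_i,\bar q_i]}\ C_i(q_i)-\big(X_{p(s)i}\,\zeta_{t,1}+X_{si}\,\zeta_{t,2}\big)q_i . \tag{7}$$

All other buses keep $q_i^t=q_i^0$. Buses $p(s)$ and $s$ broadcast their voltage changes, rounded toward zero to multiples of $\gamma$. (The change at the root is zero.) This pair is the answer $g_t$. The zone then returns to $q^0$.

**STEP 4 Event-Triggered Communication:** If $a_t$ is the alarm block of zone $s$, bus $i\in Z_s$ is *triggered* when

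$$v_i^0+\langle\theta_i,\zeta_t\rangle\notin[\underline v_i-2\epsilon_0,\ \bar v_i+2\epsilon_0].$$

The buses of the zone have consecutive slots, and only the first triggered bus transmits. It sends $\theta_i$ rounded down to multiples of $\gamma$, denoted $\tilde\theta_i$, and a sign: $+$ for too high and $-$ for too low. The answer is $g_t=\pm\Lambda\tilde\theta_i$. If nobody transmits, $g_t=0$.

**STEP 5 Operator's Update:** Every query, including the initial ones, defines the affine functions

$$f_t(u)=\langle g_t,\zeta_t-A_{a_t}u\rangle-\langle B_{a_t}u,\zeta_t\rangle,\qquad F_t(u,\xi)=f_t(u)+\xi_{a_t}.$$

The operator replaces $Q'$ by $\{c\in Q':F_t(c)>F_t(c_t)\}$. If $\operatorname{vol}Q'\ge\kappa^r\operatorname{vol}Q$, it returns to Step 2.

**STEP 6 Dispatch:** Let $T$ be the number of queries. By linear programming the operator finds weights $\alpha_t\ge0$, summing to one over the queries of each block, that minimize $\max_{u\in U}\sum_t\alpha_tf_t(u)$. It rounds each weight up or down to a multiple of $1/\lceil6TM^2/\delta\rceil$, preserving the block sums, and broadcasts the weights one at a time. Each bus injects

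$$\hat q_i=\sum_t\alpha_tq_i^t,$$

where the sum runs over the price queries of its zone.

For quadratic costs, (7) is the control law of [1] with multipliers at only two buses. In Step 3 the feeder adds up the responses of a whole zone, so two readings replace a report from every inverter. In Step 4 one message, or silence, accounts for all voltage constraints of the zone. The analysis does not depend on which triggered bus transmits. The operator is deterministic and has no private data, so the buses can also simulate it themselves.

## 4 MAIN RESULTS

### 4.1 Upper Bound

**THEOREM 1 (SUFFICIENT COMMUNICATION).** *Consider any radial feeder with the linear model (1), and any feasible instance of (2) as in Section 2.2. Put $K=K(\epsilon/4)$. The PILOT-ETVC Algorithm returns an $(\epsilon,\eta)$-solution using*

$$\mathcal O\big(K\log(2K/\eta)\big)\ \text{ broadcasts of }\ \mathcal O\big(\log(2K/\eta)\big)\ \text{ bits each},$$

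*including those of the operator. The reactive power limits hold at all times. The algorithm is broadcast-driven, and droop-terminated with every width.*

PROOF. See Section 5.2. □

By (4), $K\le2\sqrt{\ell W/\epsilon}$. The resulting bound does not grow when the same capacity is split among more inverters along the same lines. It involves no condition number and no bound on the optimal multipliers. If (2) remains feasible after the voltage limits are tightened by $\epsilon$, running the algorithm on the tightened problem satisfies the original limits exactly.

The theorem counts communication only. It assumes readings accurate to the rounding step $\gamma V$, and the probing in Step 3 may violate voltage limits before the final dispatch. Exact centroids are expensive to compute, but the proof only needs points at which every cut removes a constant fraction of the volume. Such points can be found by sampling [18].

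### 4.2 Lower Bounds

**THEOREM 2 (NECESSARY COMMUNICATION).** *Fix any radial feeder with the linear model (1). Suppose that a protocol returns an $(\epsilon,\eta)$-solution with probability at least $3/4$ on every feasible instance.*

*a) If it is broadcast-driven, then on some instance the expected number of distinct buses that transmit is at least $K(96\epsilon)/208$. Messages may have unlimited length.*

*b) If it is droop-terminated with width $96\epsilon$, then in some run it broadcasts at least $K(96\epsilon)/6-2$ bits.*

*Both statements hold even if the costs are public, strictly convex quadratics, all limits are public, all buses share one voltage band, and the only unknowns are reactive loads of magnitude at most $w_i/2$.*

PROOF. See Section 5.3. □

Let $\mathsf B(\epsilon,\eta)$ be the least worst-case expected number of broadcasts among the protocols in part a). On every feeder, the two theorems give

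$$\frac{K(96\epsilon)}{208}\ \le\ \mathsf B(\epsilon,\eta)\ \le\ \mathcal O\Big(K(\epsilon/4)\log\frac{2K(\epsilon/4)}{\eta}\Big). \tag{8}$$

The lower bound already holds with public costs and limits. So, up to the gap in (8), private data adds nothing to the communication needed. Part b) shows that local feedback in the final state does not remove the requirement, unless the droop curves are steep on the scale of the tolerance itself. We have not optimized the constants.

Finally, the event trigger in Step 4 cannot be replaced by polling.

**THEOREM 3 (POLLING).** *Fix any radial feeder with the linear model (1) and private voltage limits. Suppose that a deterministic, polled, broadcast-driven protocol returns an $(\epsilon,\eta)$-solution on every feasible instance. Then on some instance at least half of the buses $j$ with $(Xw)_j>3\epsilon$ transmit.*

PROOF. See Section 5.4. □

## 5 ANALYSIS

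Section 5.1 gives two preliminary results. Sections 5.2, 5.3 and 5.4 prove the three theorems.

### 5.1 Regions and Certificates

We use standard facts about electrical networks [17]. The matrix $G^D$ is nonnegative and block diagonal over the components of $D$. Its entries do not decrease when $D$ grows, so $\tau$ is monotone. Moreover, $G^D_{ji}$ is at most twice the total reactance of any path from $j$ to $\partial D$.

For $\phi\in\mathbb R^n$, extended by $\phi_0=0$, and $j\in D$, we have

$$\phi_j=\sum_{i\in D}G^D_{ji}(L\phi)_i+\sum_{c\in\partial D}H^D_{jc}\,\phi_c . \tag{9}$$

Here $H^D_{j\cdot}$ is a probability vector on $\partial D$ that does not depend on $\phi$. This identity follows by solving the rows of $L\phi$ indexed by $D$ for $\phi_D$.

**LEMMA 2.** *For every $\epsilon>0$ there are $K(\epsilon)$ pairwise disjoint connected sets $D\subseteq\mathcal N$, called regions, with $\tau(D)>\epsilon$. One pass over the tree finds them, together with a set attaining (3). The bound (4) holds.*

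PROOF. Process children before parents. At bus $j$, let $D_j$ consist of $j$ and the sets $D_c$ of its unmarked children $c$. Mark $j$ if $\tau(D_j)>\epsilon$. Let $P$ be the set of marked buses.

Every component of $\mathcal N\setminus P$ equals $D_j$ for its top bus $j$, which is unmarked. Hence $\tau(\mathcal N\setminus P)\le\epsilon$. The sets $D_j$ with $j\in P$ are disjoint and connected. By monotonicity of $\tau$, every set admissible in (3) meets each of them. Therefore $|P|=K(\epsilon)$.

For a region $D$ put $\ell_D=2\sum_{i\in D}x_i$ and $W_D=\sum_{i\in D}w_i$. The entries of $G^D$ are at most $\ell_D$, so $\epsilon<\ell_DW_D$. By the Cauchy–Schwarz inequality,

$$K(\epsilon)\sqrt\epsilon\le\sum_D\sqrt{\ell_DW_D}\le\sqrt{\ell W}.\qquad\square$$

The next lemma is the reason that one query per cut is enough. It assumes nothing about the answers except that they are bounded.

**LEMMA 3.** *For any answers with $\|g_t\|\le M$, the algorithm stops after $T=\mathcal O(k\log(k/\eta))$ queries, and its rounded weights satisfy*

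$$\sum_t\alpha_t\langle g_t-B_{a_t}u,\ \zeta_t-A_{a_t}u\rangle\le\delta\qquad\text{for all }u\in U. \tag{10}$$

PROOF. On $U$, the vectors $A_au$ and $B_au$ have norm at most $M$, and so does each $\zeta_t$. Hence $|f_t|\le3M^2$ on $U$ and $|F_t|\le9M^2$ on $Q$. Also,

$$f_t(u)+\langle A_{a_t}u,B_{a_t}u\rangle=\langle g_t-B_{a_t}u,\ \zeta_t-A_{a_t}u\rangle. \tag{11}$$

By (6) and (11), $F_t(c_t)\le2M\rho$. So every point $c$ removed by query $t$ has $F_t(c)\le2M\rho$.

Grünbaum's theorem [14] states that each side of a hyperplane through the centroid of a convex body has at most a fraction $1-1/e$ of its volume. If $F_t$ is constant on $Q$, then $Q'$ becomes empty. Thus the loop ends after $\mathcal O(r\log(1/\kappa))$ cuts. Since $\epsilon\ge\eta$, the number $1/\kappa$ is bounded by a polynomial in $k/\eta$. This gives the bound on $T$.

Fix $c\in Q$. The set $c+\kappa(Q-c)\subseteq Q$ has volume $\kappa^r\operatorname{vol}Q$, so some query $t$ removed one of its points. The values of $F_t$ at that point and at $c$ differ by at most $18\kappa M^2$. Therefore

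$$\min_tF_t(c)\le2M\rho+18\kappa M^2=\frac{\delta}{2m}\qquad\text{for all }c\in Q. \tag{12}$$

Now fix $u\in U$. Let $b_a=\min\{f_t(u):a_t=a\}$, which is defined because every block was queried. Let $\bar b$ be the mean of the $b_a$, and put $\xi_a=\bar b-b_a$. Then $(u,\xi)\in Q$ and $\min_tF_t(u,\xi)=\bar b$. By (12), $\sum_ab_a\le\delta/2$. Hence

$$\max_{u\in U}\ \min_\alpha\ \sum_t\alpha_tf_t(u)\le\delta/2,$$

where $\alpha$ ranges over a product of simplices, one for each block.

The expression is affine in each argument, so the minimax theorem exchanges the maximum and the minimum. The unrounded weights of Step 6 therefore achieve $\delta/2$ for all $u$. Rounding adds at most $T\cdot3M^2\cdot\delta/(6TM^2)=\delta/2$. Finally, sum (11) with the weights $\alpha_t$. The weights of each block sum to one, so the quadratic terms cancel by (5), and (10) follows. □

### 5.2 Proof of Theorem 1

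**Communication.** All answers have norm at most $M$, so Lemma 3 applies. Each query costs at most three broadcasts, and one more for its weight. Each message holds a bounded number of values, from sets of size polynomial in $k/\eta$. Since $k\le2K+1$, the stated bounds follow.

Every injection is a point of $[\underline q_i,\bar q_i]$ determined by the transcript, the local cost and the reactive limits. The final one depends on the transcript only through the bits broadcast. This proves the last two sentences of the theorem.

**The certificate.** Put $y^*=y(q^*)$ and $z^*=z(q^*)=Ey^*$. Let $s_t$ be the zone of query $t$. Let $\bar g_s$ be the weighted mean of the answers to the price block of $s$, and $\bar\zeta_s$ the weighted mean of the queries to its alarm block.

Apply (10) with $u=(y^*,\nu)$. The terms containing $\nu$ are

$$-\langle\bar g-y^*,E^T\nu\rangle+\langle\nu,\bar\zeta-z^*\rangle=\langle\nu,\bar\zeta-E\bar g\rangle .$$

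Maximizing over $\nu$ gives

$$\sum_{t\text{ price}}\alpha_t\langle g_t-y^*_{s_t},\zeta_t\rangle+\sum_{t\text{ alarm}}\alpha_t\langle g_t,\zeta_t-z^*_{s_t}\rangle+R\|\bar\zeta-E\bar g\|_1\le\frac\eta2 . \tag{13}$$

**Price queries.** Only the zone $s=s_t$ moves, so $\|g_t-y_s(q^t)\|_\infty\le\gamma$. Also $\|\zeta_t\|_1\le4kR$. Optimality in (7) gives

$$\langle y_s(q^t)-y_s^*,\zeta_t\rangle\ge\sum_{i\in Z_s}\big(C_i(q_i^t)-C_i(q_i^*)\big).$$

By convexity, the first sum in (13) is at least $C(\hat q)-C(q^*)-4k^2R\gamma$. By our choice of parameters, $4k^2R\gamma=\eta/2$.

**Alarm queries.** For $i\in Z_s$ and $\zeta\in\mathbb R^2$, let $h_i(\zeta)$ be the distance from $v_i^0+\langle\theta_i,\zeta\rangle$ to $[\underline v_i,\bar v_i]$. This function is convex and 1-Lipschitz for $\|\cdot\|_\infty$. Lemma 1b) gives $h_i(z_s^*)\le\epsilon_0$. Every alarm query of zone $s$ satisfies $\|\zeta_t-z_s^*\|_\infty\le2k+1$.

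If bus $i$ transmits, then $\pm\langle\theta_i,\zeta_t-z_s^*\rangle>\epsilon_0$ with the sign that it sends. Rounding $\theta_i$ changes this by at most $2\gamma(2k+1)\le\epsilon_0/2$. Let $\beta$ be the total weight of the alarm queries at which some bus transmitted. The second sum in (13) is then at least $\Lambda\epsilon_0\beta/2$.

**Cost and feasibility.** Substituting into (13),

$$C(\hat q)-C(q^*)+\tfrac12\Lambda\epsilon_0\beta+R\|\bar\zeta-E\bar g\|_1\le\eta .$$

This proves the cost bound. Since $C(\hat q)-C(q^*)\ge-1$ and $\eta\le1$, it also gives

$$\beta\le\frac{\epsilon_0}{16k},\qquad\|\bar\zeta-E\bar g\|_\infty\le\frac{\epsilon_0}2 .$$

The map $y$ is affine, so $\|\bar g-y(\hat q)\|_\infty\le\gamma$. Hence $\|E\bar g-z(\hat q)\|_\infty\le2k\gamma\le\epsilon_0/16$.

Take $i\in Z_s$. At a silent alarm query of zone $s$ we have $h_i(\zeta_t)\le2\epsilon_0$. At any other alarm query of that zone, $h_i(\zeta_t)\le\epsilon_0+2k+1\le4k$. By convexity and the Lipschitz property,

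$$h_i(z_s(\hat q))\le2\epsilon_0+4k\beta+\frac{\epsilon_0}2+\frac{\epsilon_0}{16}\le3\epsilon_0 .$$

By Lemma 1b), $v_i(\hat q)$ is within $4\epsilon_0=\epsilon$ of $[\underline v_i,\bar v_i]$. □

### 5.3 Proof of Theorem 2

Write $K=K(96\epsilon)$ and assume $K\ge1$. Let $D_1,\dots,D_K$ be the regions of Lemma 2, so that $\tau(D_l)>96\epsilon$.

**The instances.** Let $\lambda\ge0$ be a vector with $\sum_i\lambda_i\le1$, to be chosen in each part. Take $q_i\in[-w_i/2,w_i/2]$, the upper voltage limit $v_0$ at every bus, and any common lower limit below it. The cost is

$$C(q)=-\Big(1-\frac\eta3\Big)\frac{\lambda^TXq}V+\frac{4\eta}{3}\,\frac{\|q\|^2}{\|w\|^2}.$$

The quadratic term lies in $[0,\eta/3]$, so the total range is at most one. Let $d=v_0\mathbf 1+Xq^L$, with an unknown load $|q^L|\le w/2$. The injection $-q^L$ is feasible.

Let $q$ be an $(\epsilon,\eta)$-solution, and put $e=v(q)-v_0\mathbf 1=X(q+q^L)$. Then $e\le\epsilon\mathbf 1$. From $C(q)\le C(-q^L)+\eta$ we get

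$$-\lambda^Te\le\frac{4\eta/3}{1-\eta/3}\,V\le2\epsilon .$$

Since $|e|=2\max(e,0)-e$, it follows that

$$\lambda^T|e|\le4\epsilon. \tag{14}$$

For part a) we need load changes that are invisible outside disjoint sets of buses.

**LEMMA 4.** *There are $J\ge K/26$ disjoint sets $\Omega_l\subseteq\mathcal N$, buses $j_l\in\Omega_l$ and vectors $\phi^l$ such that $\phi^l$ and $L\phi^l$ vanish outside $\Omega_l$, $|L\phi^l|\le w$, and $\phi^l_{j_l}=48\epsilon$.*

PROOF. Put a token on one bus of each region. Repeat the pass of Lemma 2, now marking $j$ when the set built at $j$ holds at least 12 tokens. This gives a set $P$ with $|P|\le K/12$, such that every component of $\mathcal N\setminus P$ holds at most 11 tokens. Form $S$ and the zones from $P$ as in Section 3.1. Then $|S\setminus\{0\}|\le K/6$.

Call a region *intact* if it avoids $S$. At least $5K/6$ regions are intact. Each lies in one component of $\mathcal N\setminus S$, and a component contains at most 11 of them.

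For each $s\ne0$, add the components assigned to $s$ one at a time to a group. Close the group and start a new one as soon as it contains at least three intact regions. A closed group contains at most 13, and at most two are left over for each $s$. For $s=0$, let each assigned component that contains an intact region be a group. The groups contain at least $5K/6-2K/6=K/2$ intact regions, so there are at least $K/26$ groups. Every group $\Omega$ contains more intact regions than there are buses in $\partial\Omega\setminus\{0\}$.

Fix a group $\Omega$. For coefficients $c_h$ indexed by its intact regions, let $\phi$ vanish outside $\Omega$ and solve

$$(L\phi)_i=w_i\sum_hc_h(\mathbf 1_{D_h})_i,\qquad i\in\Omega .$$

Outside $\Omega$, the vector $L\phi$ can be nonzero only on $\partial\Omega\setminus\{0\}$. Requiring it to vanish there imposes fewer homogeneous linear equations than there are coefficients. So there is a solution with $\max_h|c_h|=1$, and then $|L\phi|\le w$.

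Apply (9) on a region with $|c_h|=1$. It gives $96\epsilon<\tau(D_h)\le2\|\phi\|_\infty$. Multiplying $\phi$ by a scalar of magnitude less than one makes one of its entries equal to $48\epsilon$. □

**Case a).** Let $\lambda$ be uniform on $j_1,\dots,j_J$. Draw $\sigma\in\{\pm1\}^J$ uniformly, and put $q^L=\frac12\sum_l\sigma_lL\phi^l$. Then

$$d=v_0\mathbf 1+\tfrac12\sum_l\sigma_l\phi^l,\qquad e_{j_l}=(Xq)_{j_l}+24\epsilon\,\sigma_l .$$

Call $l$ *missed* if $|e_{j_l}|\ge24\epsilon$ at the output. Call it *active* if some bus of $\Omega_l$ transmits. By (14), a successful run misses at most $J/6$ indices. So the expected number missed is at most $J/4+\frac34\cdot\frac J6=\frac{3J}8$.

Fix the seed, and compare two sign vectors that differ only in coordinate $l$. Their vectors $d$ agree outside $\Omega_l$. Suppose that $l$ is inactive in both runs. We claim that the transcripts agree, by induction on the slots. Equal transcripts so far give equal injections, since the protocol is broadcast-driven. The buses outside $\Omega_l$ then measure the same voltages and send the same messages, as does the operator. The buses inside $\Omega_l$ are silent.

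The two runs therefore have the same output. Their values of $e_{j_l}$ differ by $48\epsilon$, so $l$ is missed in at least one of them. Averaging over pairs and seeds,

$$\Pr[l\text{ active}]+\Pr[l\text{ missed}]\ge\tfrac12 .$$

The expected number of active indices is thus at least $J/2-3J/8=J/8\ge K/208$. The sets $\Omega_l$ are disjoint, and some $\sigma$ attains at least the average. This proves a).

**Case b).** For $\sigma\in\{\pm1\}^K$, let $q_i^L=\sigma_lw_i/2$ on $D_l$ and $q_i^L=0$ elsewhere. Put $\Delta=96\epsilon$ and $\tau_l=\tau(D_l)>\Delta$. Let $j_l\in D_l$ attain the maximum that defines $\tau_l$, and let $G^l$ and $H^l$ be row $j_l$ of $G^{D_l}$ and $H^{D_l}$.

Let $\lambda^l$ be the mean of three probability vectors: the point mass at $j_l$, the vector $H^l$, and $(G^l_iw_i/\tau_l)_{i\in D_l}$. Discard any mass at the root, where $e_0=0$. Put $\lambda=K^{-1}\sum_l\lambda^l$.

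Since $Le=q+q^L$, identity (9) gives

$$e_{j_l}-\sum_cH^l_ce_c=\sum_{i\in D_l}G^l_iq_i+\frac{\sigma_l\tau_l}2 .$$

In the final state, $|q_i-\psi_i(v_0;\omega)|\le w_i|e_i|/\Delta$. Put $b_l(\omega)=\sum_{i\in D_l}G^l_i\psi_i(v_0;\omega)$. Using $\tau_l>\Delta$, we obtain

$$\Big|b_l(\omega)+\frac{\sigma_l\tau_l}2\Big|\le|e_{j_l}|+\sum_cH^l_c|e_c|+\frac1\Delta\sum_{i\in D_l}G_i^lw_i|e_i|\le\frac{3\tau_l}\Delta\langle\lambda^l,|e|\rangle .$$

Let $\hat\sigma_l(\omega)=-1$ if $b_l(\omega)\ge0$, and $+1$ otherwise. If $\hat\sigma_l\ne\sigma_l$, the left side is at least $\tau_l/2$, so $\langle\lambda^l,|e|\rangle\ge16\epsilon$. By (14), in a successful run $\hat\sigma(\omega)$ differs from $\sigma$ in at most $K/4$ coordinates.

Fix a seed that succeeds on at least $3/4$ of the sign vectors. Costs and limits do not depend on $\sigma$, so $\hat\sigma$ is a function of $\omega$ alone. By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $\exp(-K/8)$ of all sign vectors. There are fewer than $2^{B+1}$ strings of at most $B$ bits. If every run uses at most $B$ bits, then $2^{B+1}\exp(-K/8)\ge3/4$, which gives $B\ge K/6-2$. □

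### 5.4 Proof of Theorem 3

Let $\mathcal A=\{j:(Xw)_j>3\epsilon\}$, and assume that it is nonempty. Take $q\in[0,w]$, $d=v_0\mathbf 1$, voltage limits $v_0\pm V$, and

$$C(q)=-\frac1{V|\mathcal A|}\sum_{j\in\mathcal A}(Xq)_j .$$

The injection $w$ is optimal. For the output $\hat q$, the nonnegative numbers $(X(w-\hat q))_j$, $j\in\mathcal A$, therefore have mean at most $\eta V\le\epsilon$. At least half of them are at most $2\epsilon$, and for those buses $(X\hat q)_j>\epsilon$.

Suppose that such a bus $j$ never transmits. Lower its private upper limit to $v_0$. The new instance is feasible, with $q=0$. The protocol is polled and broadcast-driven, so the run does not change. Its output now violates the limit at $j$ by more than $\epsilon$, a contradiction. □

## 6 EXAMPLES

### 6.1 A Uniform Line

Consider a path with equal reactances $x$ and equal ratings $w_1$. Then $V=xw_1n(n+1)$ and $\ell W\le2V$. On $h$ consecutive buses with both neighbors held fixed, the solution of $L\phi=w$ is $\phi_i=xw_1\,i(h+1-i)$. A free end only increases it. So every such segment has $\tau>xw_1h^2/4$. Taking $h=\lceil n\sqrt{8\epsilon/V}\,\rceil$ gives

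$$\Big\lfloor \frac nh\Big\rfloor\le K(\epsilon)\le\min\big\{n,\sqrt{2V/\epsilon}\big\}.$$

For $\epsilon\le V/768$ and $\eta=\epsilon/V$, the bounds (8) show that the optimal number of broadcasts is

$$\min\big\{n,\sqrt{V/\epsilon}\big\}$$

up to a factor $\mathcal O(\log(V/\epsilon))$. In contrast, $(Xw)_j\ge jV/n$, so the polled protocols of Theorem 3 need at least $n/4$ messages. At a fixed relative tolerance, the advantage of event triggering grows linearly with $n$.

### 6.2 Several Feeders

Suppose that $b$ copies of this line, with $n$ buses in total, leave the substation. They do not interact in (1), so their pilot numbers add. For $\epsilon\le V/8$ this gives

$$K(\epsilon)=\Theta\big(\min\{n,\ b\sqrt{V/\epsilon}\}\big).$$

Adding feeders raises the communication required proportionally. Adding buses to the same feeders at fixed $V$ eventually has no effect on its order.

## 7 CONCLUSIONS

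On a linearized radial feeder with constant loads, one computable number governs the communication needed for optimal voltage control. An event-triggered algorithm attains this number up to a logarithm, with private convex costs and limits. Up to a constant factor and a constant rescaling of the tolerance, no broadcast-driven protocol uses fewer messages than the pilot number, and no protocol ending on droop curves of bounded slope uses fewer bits.

Our results do not cover nonlinear AC power flow, coarse or noisy measurements, loads that change during a run, or voltage limits during the transient. Whether the pilot number remains the right measure in those settings is open.

## A PROOF OF LEMMA 1

**Proof of a).** The entry $X_{ji}$ depends only on $i\wedge j$. Fix $s,j\in S$, write $p=p(s)$, and let $i\in Z_s$.

Suppose that $j$ lies in the subtree of $s$. Bus $i$ either equals $s$, lies outside that subtree, or lies in a subtree hanging from $s$ that contains no bus of $S$. In each case $i\wedge j=i\wedge s$, so $X_{ji}=X_{si}$.

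Suppose instead that $j$ is outside the subtree of $s$, so that $s\neq0$. Let $c$ be the child of $p$ on the path to $s$. The zone $Z_s$ lies in the subtree of $c$. Bus $j$ does not, since otherwise $j\wedge s\in S$ would lie strictly between $p$ and $s$. Hence $X_{ji}=X_{jp}$ and $X_{pi}=X_{pp}$. Thus $X_{ji}=(X_{jp}/X_{pp})X_{pi}$, where the ratio lies in $[0,1]$ and is read as $0$ if $p=0$.

In both cases the contribution of $Z_s$ to the voltage change at $j$ is one coordinate of $y_s(q)$ times a fixed number in $[0,1]$. Summing over the zones defines $E$.

**Proof of b).** If $i=s$, take $\theta_i=(0,1)$, and the error is zero. Otherwise $i$ lies in a component $D$ of $\mathcal N\setminus S$ with $\partial D\subseteq\{p(s),s\}$. Let $\theta_i$ list the weights of $H^D_{i\cdot}$ on $p(s)$ and $s$, with $\theta_i=(0,1)$ if $\partial D=\{s\}$.

Apply (9) to $\phi=X(q-q^0)$. Since $|L\phi|=|q-q^0|\le w$ and $G^D\ge0$,

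$$|\phi_i-\langle\theta_i,z_s(q)\rangle|\le(G^Dw_D)_i\le\tau(D)\le\tau(\mathcal N\setminus P).\qquad\square$$
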